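# A Short Proof That Personalized PageRank Recovers Density Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) finds a cluster by running a random walk that restarts at a seed node. The main theorem of *Local Spectral Clustering of Density Upper Level Sets* says that PPR on a neighborhood graph consistently estimates any sufficiently well-conditioned density cluster. Existing arguments for this theorem and its later variants bound the conductance of a random subgraph, deduce a mixing time, and transfer that bound to PPR. We give a direct proof that uses none of these steps. At most a fixed amount of PageRank flow crosses each level, so the degree-normalized PPR vector is nearly constant on most of any large clique. A chain of overlapping cliques extends this to the whole cluster. We keep the original hypotheses and parameter ranges, after restoring a missing factor $1/n$ in the sweep threshold.

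## 1. Introduction

Suppose that $\mathbf X=\{x_1,\dots,x_n\}$ consists of independent draws from a distribution $\mathbb P$ with density $f$ on $\mathbb R^d$. The *density clusters* at level $\lambda>0$ are the connected components of $\{f>\lambda\}$ (Hartigan, 1981). We write $\mathbb C_f(\lambda)$ for the collection of these components, and $\mathcal A[\mathbf X]=\mathcal A\cap\mathbf X$ for $\mathcal A\subseteq\mathbb R^d$.

The manuscript *Local Spectral Clustering of Density Upper Level Sets* (Anonymous, n.d.; LSC below) asks when PPR recovers a density cluster from the sample. Its answer is its Theorem 4. We prove that theorem directly from the linear equation defining PPR. The only results we use without proof are the uniform law of large numbers for balls and the isodiametric inequality.

### 1.1. Graph Connectivity and Flow

Fix $r>0$. The neighborhood graph $G_{n,r}$ has vertex set $V=\mathbf X$, with $u\sim w$ when $\|u-w\|\le r$. In particular $u\sim u$. Let $\mathbf A$ be its adjacency matrix, $d_u$ the degree of $u$, $\mathbf D=\operatorname{diag}(d_u)$ and $\mathbf W=\mathbf D^{-1}\mathbf A$. For $U\subseteq V$, let $\operatorname{vol}(U)=\sum_{u\in U}d_u$, and let $\operatorname{cut}(U)$ count the edges leaving $U$.

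Given $\alpha\in(0,1)$ and a nonnegative *source* $s\in\mathbb R^V$, define the *potential*
$$h[s]=\alpha\sum_{j\ge0}(1-\alpha)^j\,\mathbf W^j\mathbf D^{-1}s. \tag{1}$$
The vector $h=h[s]$ is nonnegative, and it is the unique solution of
$$d_uh_u=\alpha s_u+(1-\alpha)\sum_{w\sim u}h_w,\qquad u\in V. \tag{2}$$
Summing (2) over $U\subseteq V$ and cancelling the edges inside $U$ gives the *flow identity*
$$\alpha\sum_{u\in U}d_uh_u+(1-\alpha)\sum_{\substack{u\in U,\ w\notin U\\ u\sim w}}(h_u-h_w)=\alpha\sum_{u\in U}s_u. \tag{3}$$

### 1.2. PPR on a Neighborhood Graph

The PPR vector with seed $v$ and teleportation parameter $\alpha$ is the row vector solving $\mathbf p=\alpha\mathbf e_v+(1-\alpha)\mathbf p\mathbf W$. Equivalently, $p_u=d_u\,h[\mathbf e_v]_u$. For a target value $\pi_0>0$, its sweep cuts are
$$\widehat C_\beta=\{u\in V:p_u>\beta\pi_0\},\qquad \beta\in(\tfrac3{10},\tfrac12).$$
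Algorithm 1 of LSC returns the sweep cut $\widehat C$ that minimizes $\operatorname{cut}(U)/\min\{\operatorname{vol}(U),\operatorname{vol}(V\setminus U)\}$. Our guarantee will hold for every sweep cut, so this selection rule plays no role.

### 1.3. Summary of Results

We use the notion of recovery from LSC.

**Definition 1 (Consistency).** *An estimator $\widehat C\subseteq\mathbf X$ is consistent for $\mathcal C\in\mathbb C_f(\lambda)$ if, for each other cluster $\mathcal C'\in\mathbb C_f(\lambda)$, the probability that $\mathcal C[\mathbf X]\subseteq\widehat C$ and $\widehat C\cap\mathcal C'[\mathbf X]=\emptyset$ tends to 1.*

The argument has three parts, all proved in the appendix.

1. Theorem 1, in Section 2, counts the sample points in and around a thickened cluster. It is the only probabilistic step.
2. Theorem 2, also in Section 2, bounds a potential from below throughout the cluster in terms of its maximum. It takes the place of the mixing time analysis.
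3. Theorem 3, in Section 3, is the consistency theorem. It also shows that every point of $\mathcal C[\mathbf X]$ is a good seed, and that the output stays within a fixed distance of $\mathcal C$.

### 1.4. Related Work

The closest works are LSC and its later versions (Green et al., 2019; 2021). They control the normalized cut of the cluster and the conductance of the subgraph it induces, pass from conductance to mixing, and build on the analysis of PPR by Zhu et al. (2013). The supplement of LSC was not available to us, so this comparison rests on its main text and on the later versions. Green et al. (2019) treat a different variant of the theorem. It has a degree-normalized sweep, a cluster that is a Lipschitz image of a convex set, and a density lower bound around the other clusters.

Several of our ingredients are known. Bounding the flow across a level set of PageRank is the idea behind the sharp-drop lemma of Andersen & Chung (2007), developed further by Kwok et al. (2016). Good seeds were selected by Markov's inequality in Andersen et al. (2006), although we apply it to a different quantity. Chains of well-populated balls or cells appear in Chaudhuri & Dasgupta (2010) and in the resistance bounds of von Luxburg et al. (2011).

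Our estimate of the mass just outside the cluster follows the idea in Remark 1 of LSC, using a volume inequality of Kneser (1951) that we reprove. The half-ball estimate in Appendix A is standard for geometric random walks, and the bound on reciprocal degrees in Appendix C is a weak form of the Caro–Wei inequality. What we add is the clique argument of Theorem 2, and its use to get both pointwise bounds on $\mathbf p$ without a mixing estimate.

## 2. Connectivity Bounds for Density Clusters

### 2.1. Geometric Conditions on Density Clusters

Write $B(x,t)$ for a closed ball, $\nu$ for Lebesgue measure, $\nu_d=\nu(B(0,1))$, and $\mathcal A_t=\{x:\operatorname{dist}(x,\mathcal A)\le t\}$. Throughout, $\mathcal C\in\mathbb C_f(\lambda)$ satisfies the four conditions of LSC, for some $\sigma,\gamma>0$.

- **(A1)** *Bounded density:* $\lambda_\sigma=\inf_{\mathcal C_\sigma}f>0$ and $\sup_{\mathcal C_\sigma}f\le\Lambda_\sigma<\infty$.
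- **(A2)** *Low noise:* $f(x)\le\lambda_\sigma-\operatorname{dist}(x,\mathcal C_\sigma)^\gamma$ whenever $0<\operatorname{dist}(x,\mathcal C_\sigma)\le\sigma$.
- **(A3)** *Separation:* $\operatorname{dist}(\mathcal C_\sigma,\mathcal C'_\sigma)>\sigma$ for every other $\mathcal C'\in\mathbb C_f(\lambda)$.
- **(A4)** *Diameter:* $\operatorname{diam}(\mathcal C_\sigma)\le D<\infty$.

The radius is fixed and satisfies $0<r\le\sigma/(4d)$. We work with the vertex sets
$$S=\mathcal C_\sigma[\mathbf X],\qquad T=\mathcal C_{\sigma+r}[\mathbf X],\qquad Z=T\setminus S,$$
so all neighbors of $S$ lie in $T$. We also set
$$m=n\lambda_\sigma\nu_dr^d,\qquad N=\frac{\nu(\mathcal C_\sigma)}{\nu_dr^d},\qquad K=\frac{\Lambda_\sigma^2}{\lambda_\sigma^2}N.$$
Here $m$ is the scale of the degrees, and $N$ is the size of the cluster measured in neighborhoods. Since $\mathcal C_\sigma$ contains a ball of radius $\sigma$,
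$$K\ge N\ge(\sigma/r)^d\ge\sigma/r\ge4. \tag{4}$$

### 2.2. Upper Bound on the Cut

Let $g(t)=1-t^\gamma/\lambda_\sigma$. This function is strictly decreasing. It is nonnegative on $[0,\sigma]$, by (A2) and $f\ge0$. Define the positive numbers
$$\eta=\frac1r\int_0^rg(t)\,dt,\qquad \varepsilon=\frac{2d\,\eta\,r}{\sigma}.$$

**Theorem 1.** *With probability tending to 1,*
$$\begin{aligned}|B(x,t)\cap S|&\ge(t/r)^d\,m/3&&\text{for all }x\in\mathcal C_\sigma,\ t\in\{r/4,r\},\\ |B(x,r)\cap S|&\ge0.99\,m&&\text{for all }x\in\mathcal C,\end{aligned} \tag{5}$$
*and*
$$|Z|\le\varepsilon|S|,\qquad \operatorname{vol}(T)\le(1+\varepsilon)Km^2,\qquad \operatorname{cut}(T)\le\frac{\varepsilon\eta}{N}|S|^2. \tag{6}$$

*Remark 1.* We cut around $T$ because an edge leaving $T$ has both endpoints in the low-density region. The bound is then quadratic in $\eta$. This is why the square root in condition (9) below suffices.

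### 2.3. Lower Bound on the Potential

**Theorem 2.** *Suppose that (5) holds. Let $s$ be a nonzero source supported on $S$, with $\sum_us_u\le1$ and $\max_us_u\le3/m$. Put $h=h[s]$ and $M=\max_uh_u$. Then every $u\in S$ satisfies*
$$d_uh_u\ge(1-\alpha)\Big(|B(u,r)\cap S|-\frac m6\Big)(M-\Delta),\qquad\text{where }\ \Delta=\frac{900\cdot25^dN\alpha}{(1-\alpha)m^2}. \tag{7}$$

*Remark 2.* By (3), the drops of $h$ along the edges crossing any one level add up to at most $\alpha/(1-\alpha)$. A clique with $k$ high vertices and $k$ low vertices supplies $k^2$ such edges. The gap between the two groups is therefore at most $\alpha/((1-\alpha)k^2)$. The proof repeats this observation along a chain of $O(N)$ cliques.

## 3. Consistent Cluster Estimation

### 3.1. Well-Conditioned Density Clusters

LSC measures conditioning by $\kappa_2=\boldsymbol\Phi/\sqrt{\boldsymbol\Psi}$, where
$$\boldsymbol\Phi=\frac{\lambda}{\lambda_\sigma}\Big(1-\frac{\sigma^\gamma}{(\gamma+1)\lambda_\sigma}\Big),\qquad \frac1{\boldsymbol\Psi}=\ell\Big(c_1+9^dc_2\frac{\Lambda_\sigma^4D^{2d}}{\lambda_\sigma^4r^{2d}}\,\ell\Big),$$
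and $\ell=d\log\log(2D/r)+\log(\Lambda_\sigma^2/\lambda_\sigma^2)$. There $c_1,c_2$ are unspecified universal constants from an upper bound, which remains valid when they are enlarged. We allow any $c_1\ge0$ and $c_2\ge1000$.

**Definition 2.** *The algorithm is well-initialized if $r\le\sigma/(4d)$ and*
$$\alpha\in[\tfrac1{10},\tfrac19]\cdot\boldsymbol\Psi,\qquad \pi_0\in[\tfrac23,\tfrac65]\cdot\theta,\qquad\text{where }\ \theta=\frac{\lambda_\sigma}{n\,\nu(\mathcal C_\sigma)\Lambda_\sigma^2}=\frac1{Km}. \tag{8}$$

**Theorem 3 (Theorem 4 of LSC).** *Let $\mathcal C\in\mathbb C_f(\lambda)$ satisfy (A1)–(A4) and*
$$\kappa_2\le\frac1{40\cdot36}\,\frac{\lambda_\sigma^2}{\Lambda_\sigma^2}\,\frac{r^d\nu_d}{\nu(\mathcal C_\sigma)}=\frac1{1440K}. \tag{9}$$
*There is a set $S^g$ with $\mathcal C[\mathbf X]\subseteq S^g\subseteq\mathcal C_\sigma[\mathbf X]$ and $\operatorname{vol}(S^g)\ge\operatorname{vol}(\mathcal C_\sigma[\mathbf X])/2$ for which the following holds with probability tending to 1. Every well-initialized run with seed $v\in S^g$ satisfies*
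$$\mathcal C[\mathbf X]\subseteq\widehat C_\beta\subseteq\mathcal C_{\sigma+2r}[\mathbf X]\qquad\text{for all }\beta\in(\tfrac3{10},\tfrac12). \tag{10}$$
*In particular, $\widehat C$ is consistent for $\mathcal C$.*

*Remark 3.* The range for $\pi_0$ is printed in LSC without the factor $1/n$, and the statement is false in that form. The entries of $\mathbf p$ sum to 1, so a sweep cut with a fixed threshold has bounded size. It cannot contain $\mathcal C[\mathbf X]$ for large $n$ if $\mathbb P(\mathcal C)>0$.

Such clusters do meet the hypotheses. Take $d=1$, $\sigma=1/20$, $r=\sigma/4$ and $\lambda=3/2$. Let $f=2$ on $\mathcal C=[-\sigma,\sigma]$ and on $[1,1.35]$, let $f=1$ on $\mathcal C_\sigma\setminus\mathcal C$, and let $f=0$ elsewhere. Then $\mathbb P(\mathcal C_\sigma)=0.3$, and (A1)–(A4) hold for every $\gamma>0$. Condition (9) holds for small $\gamma$, because $\boldsymbol\Phi\to0$ while $\boldsymbol\Psi$ stays fixed.

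*Remark 4.* We do not need the further assumption $\mathbb P(\mathcal C_\sigma)\le1/2$ of LSC. Also, (9) enters only through the inequality $\eta r/\sigma\le\sqrt{\boldsymbol\Psi}/(1440K)$. The proof therefore applies unchanged if $\boldsymbol\Phi$ is read as $4d(r/\sigma)(\lambda/\lambda_\sigma)\eta$, the bound in Theorem 1 of LSC. It also applies if $\kappa_2$ is replaced by the larger ratio $\kappa_1=\boldsymbol\Phi/\boldsymbol\Psi$.

## 4. Discussion

On a neighborhood graph, consistency of PPR follows from conservation of flow and the presence of large overlapping cliques. The proof also identifies the good seeds explicitly: they are the vertices with few low-degree neighbors outside $\mathcal C_\sigma$. This confirms the suggestion in LSC that central vertices are good.

Our argument bypasses the mixing time bounds of LSC and does not reprove them. Under convexity-type assumptions, those bounds and the ones of Green et al. (2019) allow a teleportation parameter that is only polynomially small in $d$. Our covering by cliques loses a factor exponential in $d$, and we do not know whether a similarly short argument reaches that regime.

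## References

Andersen, R. and Chung, F. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. In *TAMC*, 2007.

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, pp. 475–486, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML, n.d.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NIPS*, pp. 343–351, 2010.

Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714v1, 2019.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22(247):1–71, 2021.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 76:388–394, 1981.

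Kneser, M. Über den Rand von Parallelkörpern. *Math. Nachr.*, 5:241–251, 1951.

Kwok, T. C., Lau, L. C., and Lee, Y. T. Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile. In *SODA*, 2016.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

von Luxburg, U., Radl, A., and Hein, M. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266, 2011.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. A local algorithm for finding well-connected clusters. In *ICML*, pp. 396–404, 2013.

## Appendix

### A. Proof of Theorem 1

We use the uniform law of large numbers in the following form (Vapnik & Chervonenkis, 1971). For a fixed Borel set $\mathcal A$, almost surely $|B\cap\mathcal A[\mathbf X]|=n\mathbb P(B\cap\mathcal A)+o(n)$, uniformly over all balls $B$. It is thus enough to prove population bounds with strictly better constants.

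**Balls.** Let $x\in\mathcal C_\sigma$ and $t\le r$. Choose $y\in\overline{\mathcal C}$ within distance $\sigma$ of $x$, and a unit vector $e$ with $y=x+\|y-x\|e$. Then
$$B(x+\sigma e/2,\sigma/2)\subseteq B(y,\sigma)\subseteq\mathcal C_\sigma.$$
The first ball contains $x+z$ whenever $\|z\|\le t$ and $\langle z,e\rangle\ge t^2/\sigma$. These vectors $z$ include a half-ball of radius $t(1-t/\sigma)$. Hence
$$\nu(B(x,t)\cap\mathcal C_\sigma)\ge\tfrac12\big(1-\tfrac1{4d}\big)^d\nu_dt^d\ge\tfrac38\nu_dt^d.$$
If $x\in\mathcal C$, all of $B(x,r)$ lies in $\mathcal C_\sigma$. With (A1), these facts give (5).

**The shell.** Kneser's inequality states that $\nu(\mathcal C_{a\sigma})\le a^d\nu(\mathcal C_\sigma)$ for $a\ge1$. To prove it for a finite set $Y$ in place of $\mathcal C$, divide $Y_{a\sigma}$ among the Voronoi cells of $Y$. Shrink each piece by the factor $1/a$ towards its site. The pieces stay in their cells and land in $Y_\sigma$, which proves the inequality for $Y$. Taking finer and finer finite nets $Y\subseteq\mathcal C$ proves it for $\mathcal C$.

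For $t\le r\le\sigma/(4d)$ it follows that
$$\nu(\mathcal C_{\sigma+t}\setminus\mathcal C_\sigma)\le\big((1+t/\sigma)^d-1\big)\nu(\mathcal C_\sigma)\le\frac{3d}{2\sigma}\,t\,\nu(\mathcal C_\sigma).$$
On the shell, (A2) gives $f(x)\le\lambda_\sigma g(\operatorname{dist}(x,\mathcal C_\sigma))$. Since $g$ is decreasing and nonnegative, integrating over its level sets yields
$$\mathbb P(\mathcal C_{\sigma+r}\setminus\mathcal C_\sigma)\le\frac{3d}{2\sigma}\lambda_\sigma\nu(\mathcal C_\sigma)\int_0^rg(t)\,dt\le\tfrac34\varepsilon\,\mathbb P(\mathcal C_\sigma).$$
This proves the bound on $|Z|$.

**Volume and cut.** The last display also gives $|T|\le(1+\frac34\varepsilon)n\Lambda_\sigma\nu(\mathcal C_\sigma)+o(n)$. Degrees in $T$ are at most $n\Lambda_\sigma\nu_dr^d+o(n)$, because $f\le\Lambda_\sigma$ on $\mathcal C_{\sigma+2r}$. Multiplying gives the bound on $\operatorname{vol}(T)$.

An edge leaving $T$ joins a vertex of $Z$ to a point of $\mathcal C_{\sigma+2r}\setminus\mathcal C_{\sigma+r}$, where $f\le\lambda_\sigma g(r)\le\lambda_\sigma\eta$. Thus $\operatorname{cut}(T)\le|Z|(\eta m+o(n))$. Since $|Z|\le\frac34\varepsilon|S|+o(n)$ and $|S|\ge Nm-o(n)$, the last bound in (6) follows. ∎

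### B. Proof of Theorem 2

Put
$$k=\frac m{6\cdot5^d},\qquad \omega=\frac{\alpha}{(1-\alpha)k^2},$$
so that $\Delta=25N\omega$. For $z\in\mathcal C_\sigma$, the set $Q(z)=B(z,r/2)\cap S$ is a clique. We need two packing facts.

**(P1)** *Any subset of a ball of radius $r$ is covered by at most $5^d$ balls of radius $r/2$ centered in that subset.*

Take a maximal $r/2$-separated subset as the centers. The open balls of radius $r/4$ around them are disjoint and lie in a ball of radius $5r/4$.

**(P2)** *Any two points of $\mathcal C_\sigma$ are joined within $\mathcal C_\sigma$ by a path of length at most $6Nr$.*

Take a maximal $\sigma$-separated set $Y\subseteq\mathcal C$. Packing balls of radius $\sigma/2$ gives $|Y|\le N(2r/\sigma)^d\le2Nr/\sigma$. The open $\sigma$-balls around $Y$ cover the connected set $\mathcal C$. So joining the points of $Y$ at distance less than $2\sigma$ gives a connected graph, whose segments lie in $\mathcal C_\sigma$. Any point of $\mathcal C_\sigma$ reaches $Y$ through $\overline{\mathcal C}$ by two segments in $\mathcal C_\sigma$, each of length at most $\sigma$. The total length is at most $2\sigma(|Y|-1)+4\sigma\le6Nr$, by (4).

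**One step.** Suppose that $Q(z)$ has at least $k$ vertices with $h\ge t$. Then
$$\text{fewer than }k\text{ vertices of }Q(z)\text{ have }h<t-\omega. \tag{11}$$
Otherwise at least $k^2$ edges would leave $U=\{h\ge t\}$ with a drop greater than $\omega$. Every edge leaving $U$ has a positive drop, so the left side of (3) would exceed $(1-\alpha)k^2\omega=\alpha$. This contradicts $\sum_us_u\le1$.

If $z'\in\mathcal C_\sigma$ and $\|z-z'\|\le r/4$, then $Q(z)\cap Q(z')$ contains $B(z,r/4)\cap S$. By (5), this set has at least $4^{-d}m/3\ge2k$ vertices. So (11) shows that $Q(z')$ has at least $k$ vertices with $h\ge t-\omega$.

**The start.** Let $h_{u_0}=M>0$. Identity (3) with $U=\{u_0\}$ reads
$$\alpha d_{u_0}M+(1-\alpha)\sum_{w\sim u_0}(M-h_w)=\alpha s_{u_0}.$$
Hence $s_{u_0}>0$, so $u_0\in S$, and $\sum_{w\sim u_0}(M-h_w)\le3k^2\omega/m$. At most $3k^2/m\le m/6$ neighbors of $u_0$ therefore have $h<M-\omega$. By (5), at least $m/6=5^dk$ of its neighbors in $S$ have $h\ge M-\omega$. By (P1), some clique $Q(z_0)$ contains at least $k$ of them.

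**The chain.** By (P2), any $z\in\mathcal C_\sigma$ is reached from $z_0$ in at most $24N+1$ steps of length at most $r/4$. Each step lowers the level by $\omega$, and we apply (11) once more at $z$. Since $24N+3\le25N$, fewer than $k$ vertices of $Q(z)$ have $h<M-\Delta$.

Now let $u\in S$. By (P1), all but at most $5^dk=m/6$ vertices of $B(u,r)\cap S$ have $h\ge M-\Delta$. Substituting this into (2) and using $h\ge0$ gives (7). ∎

### C. Proof of Theorem 3

We work on the event of Theorem 1. Every sweep threshold $\beta\pi_0$ lies between $\theta/5$ and $3\theta/5$. To prove (10), it suffices to show that $p_u>3\theta/5$ on $\mathcal C[\mathbf X]$ and $p_u<\theta/5$ outside $\mathcal C_{\sigma+2r}$. Consistency then follows, since by (A3) no other cluster meets $\mathcal C_{\sigma+2r}$.

**Constants.** The isodiametric inequality says that a set of diameter at most $D$ has measure at most $\nu_d(D/2)^d$ (Evans & Gariepy, 1992, Section 2.2). Thus $N\le(D/2r)^d$. Also $\ell\ge d$, because $2D/r\ge16$. Hence
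$$\boldsymbol\Psi\le\big(1000\cdot36^dd^2K^2\big)^{-1}. \tag{12}$$
By (A3), a point of $\mathcal C_\sigma\setminus\mathcal C$ lies in no cluster, so $\lambda_\sigma\le\lambda$. With (9), this gives
$$\frac{\eta r}\sigma\le\frac1\sigma\int_0^\sigma g(t)\,dt\le\boldsymbol\Phi\le\frac{\sqrt{\boldsymbol\Psi}}{1440K}. \tag{13}$$

Put $\delta=10^{-4}\,5^{-d}K^{-2}$. Then (12) and (13) give $\varepsilon\le\delta$. From (4), (13), $\boldsymbol\Psi\le10\alpha$ and the elementary bound $d(4d)^{1-d}\le7\cdot5^{-d}$, we get
$$\frac{\varepsilon\eta}N=2d\Big(\frac{\eta r}\sigma\Big)^2\frac{\sigma}{rN}\le\frac{20\,\alpha\,d(4d)^{1-d}}{1440^2K^2}\le\alpha\delta.$$
Finally, $\alpha\le0.01$ and $\alpha/(1-\alpha)\le\boldsymbol\Psi/8$. So (6), (7) and (12) yield
$$|Z|\le\delta|S|,\qquad \operatorname{vol}(T)\le(1+\delta)Km^2,\qquad \operatorname{cut}(T)\le\alpha\delta|S|^2,\qquad \Delta\le\frac{0.08}{Km^2}. \tag{14}$$

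**Good seeds.** For $v\in S$, define
$$b(v)=\frac1{d_v}\sum_{w\in Z,\ w\sim v}\frac1{d_w},\qquad S^g=\{v\in S:\ b(v)\operatorname{vol}(S)\le2|Z|\}.$$
Exchanging the sums gives $\sum_{v\in S}d_vb(v)\le|Z|$. By Markov's inequality, $\operatorname{vol}(S^g)\ge\operatorname{vol}(S)/2$. Also $\mathcal C[\mathbf X]\subseteq S^g$, since $b$ vanishes there.

Fix $v\in S^g$. The first step of the walk from $v$ puts mass $1/d_v$ on each neighbor. Split this distribution as $s+s'$, with $s$ supported on $S$ and $s'$ on $Z$, and let $h=h[s]$ and $h'=h[s']$. Separating the term $j=0$ in (1) gives
$$p_u=\alpha\mathbf 1\{u=v\}+(1-\alpha)\,d_u(h_u+h'_u). \tag{15}$$

Write $\|y\|_{\mathbf D}^2=\sum_ud_uy_u^2$. By Jensen's inequality, $\mathbf W$ does not increase this norm. Degrees in $S$ are at least $m/3$, so $b(v)\le6\delta/m$. From (1) we obtain
$$\|h'\|_{\mathbf D}\le\|\mathbf D^{-1}s'\|_{\mathbf D}=\sqrt{b(v)/d_v}\le\sqrt{18\delta}/m\le0.05\cdot5^{-d/2}\theta. \tag{16}$$
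By Cauchy–Schwarz and $K\ge4$, the mass of $s'$ is at most $\|\mathbf D^{-1}s'\|_{\mathbf D}\sqrt{\operatorname{vol}(T)}\le0.02$. Thus $s$ has mass between $0.98$ and $1$, and it satisfies the hypotheses of Theorem 2.

**Inside the cluster.** Let $M=\max_uh_u$. Identity (3) with $U=V\setminus T$ gives
$$\sum_{u\notin T}d_uh_u\le M\operatorname{cut}(T)/\alpha\le M\delta|S|^2. \tag{17}$$
Next take $U=V$ in (3), and note that $|S|\le3\operatorname{vol}(T)/m\le4Km$. Then
$$0.98\le\sum_us_u=\sum_ud_uh_u\le M\big(\operatorname{vol}(T)+\delta|S|^2\big)\le1.01\,MKm^2.$$
Hence $M\ge0.97/(Km^2)$, and (14) gives $M-\Delta\ge0.9M$. For $u\in\mathcal C[\mathbf X]$, combining (15), (7) and (5) yields
$$p_u\ge0.99^2\,\big(0.99-\tfrac16\big)m\cdot0.9M\ge0.7\,\theta>\tfrac35\theta.$$

**Outside the cluster.** Summing (7) over $S$ gives $1\ge|S|\cdot0.99\cdot(m/6)\cdot0.9M$, so $M|S|\le7/m$. By (17),
$$\Big(\sum_{w\notin T}d_wh_w^2\Big)^{1/2}\le\sqrt\delta\,M|S|\le0.07\cdot5^{-d/2}\theta. \tag{18}$$

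Let $u$ be a vertex outside $\mathcal C_{\sigma+2r}$. Neither $u$ nor any of its neighbors lies in $T$. By (P1), these neighbors are covered by at most $5^d$ cliques. Each vertex of a clique has degree at least the size of that clique, so $\sum_{w\sim u}1/d_w\le5^d$. Applying (15), (2) and Cauchy–Schwarz, followed by (18) and (16), we conclude that
$$p_u\le\sum_{w\sim u}(h_w+h'_w)\le5^{d/2}\Big(\sum_{w\notin T}d_w(h_w+h'_w)^2\Big)^{1/2}\le(0.07+0.05)\,\theta<\tfrac15\theta.$$
This proves (10). ∎
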